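# A short proof, and a correction, of Comte's risk bound for adaptive spectral density estimation

Claude

*Autonomous unpublished manuscript*

This paper is concerned with the oracle inequality of Comte (2001, Theorem 1) for penalized projection estimators of the spectral density of a stationary Gaussian sequence. One of its hypotheses bears on an orthonormal basis and can be read in two ways. If it is imposed on every basis, we prove the theorem as stated. If it is imposed on one basis only, as the original examples require, we show that the theorem is false. It becomes true for arbitrary collections of models, without that hypothesis, when the squared weight $L_m^2$ in the penalty is replaced by $L_m\ln n$. It also holds unchanged for the five standard collections for which it was designed. All the upper bounds come from one short argument, based on Gaussian concentration and a variance computation, with no nets and no chaining.

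*Keywords:* adaptive estimation; Gaussian concentration; model selection; periodogram; spectral density

## 1. Introduction

A natural estimator of the spectral density $f$ of a stationary Gaussian sequence is the projection of the periodogram on a finite-dimensional space. Comte (2001) selects this space by minimizing a penalized contrast, in the manner of Birgé and Massart (1997) and Barron *et al.* (1999). Her main theorem bounds the risk by the best trade-off between approximation error and penalty. Its proof combines a Bernstein-type inequality for Toeplitz forms with $L_2$–$L_\infty$ chaining. Kroll (2020) carried the procedure over to locally private data, with a larger penalty. We know of no simpler proof and of no earlier correction.

Our purpose is to simplify the proof. This cannot be done in the full generality that was intended, because in that generality the statement fails, already for white noise and histograms (Proposition 2). We prove instead a bound valid for every finite collection of models (Theorem 1). It gives Comte's inequality, with her penalty and her remainder terms, under the strong reading of her hypothesis and for each of her five standard collections (Corollary 2).

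The proof writes the underlying Gaussian vector as a typical point plus a short vector, and expands the periodogram as a square. This device is classical for Gaussian chaos. It goes back to Borell (1984) and is used by Adamczak *et al.* (2020, Proposition 23 of the arXiv version), who also give general tail bounds for Hilbert-valued chaos. The cross term of the expansion is usually the difficult one. For the periodogram, we observe that a variance computation controls it, so that none of those tail bounds is needed. We also restrict the noise to an event where it is at most logarithmic, an idea used in regression by Sauvé (2009) and Baraud (2010). A factor $\ln n$ appears in Baraud's general penalty as well.

Section 2 sets out the assumptions, the estimator and the inequality under discussion. The results are stated in Section 3 and proved in Section 4. The bias of the periodogram is treated in the Appendix.

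## 2. The framework

### 2.1. The model

The assumptions are numbered as in Comte (2001). We take $n\ge2$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L_2([-\pi,\pi],\mathrm d\omega)$.

**Assumption 1.** *$X_1,\dots,X_n$ are consecutive terms of a real stationary Gaussian sequence with autocovariances $(\gamma_k)_{k\in\mathbb Z}$.*

**Assumption 2.** *The sums $M=\sum_k|\gamma_k|$ and $M_1=\sum_k|k|\gamma_k^2$ are finite.*

With $\bar X_n$ the sample mean, the spectral density and the periodogram are
$$f(\omega)=\frac1{2\pi}\sum_{k\in\mathbb Z}\gamma_ke^{i\omega k},\qquad I_n(\omega)=\frac1{2\pi n}\Big|\sum_{t=1}^n(X_t-\bar X_n)e^{i\omega t}\Big|^2 .$$
Set $M_2=(M_1+39M^2)/(2\pi)$. The following variant of Comte's bias bound is proved in the Appendix.

**Proposition 1.** *Under Assumptions 1 and 2, $\|f-\mathrm EI_n\|^2\le \frac{43}{39}\,M_2/n$.*

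### 2.2. Assumptions on the collections of models

Let $(S_m)_{m\in\mathcal M_n}$ be a finite collection of spaces of real functions.

**Assumption 3.** *$S_m$ is a linear subspace of $L_2([-\pi,\pi])$ of dimension $D_m\le n$.*

**Assumption 4.** *For all $m,m'$, an orthonormal basis $(\varphi_\lambda)$ of $S_m+S_{m'}$ satisfies*
$$\Big\|\sum_\lambda\beta_\lambda\varphi_\lambda\Big\|_\infty\le C_{\bar r}\sqrt n\,\max_\lambda|\beta_\lambda|\qquad\text{for all real }(\beta_\lambda).\tag{1}$$

**Assumption 5.** *Positive weights $L_m$ are given, with $\sum_me^{-L_mD_m}\le\Sigma<\infty$.*

We say that Assumption 4 holds in the *weak form* if (1) holds for some orthonormal basis, and in the *strong form* if it holds for all of them.

For a finite-dimensional space $S$ with orthonormal basis $(\varphi_\lambda)$, let $\Pi_S$ be the orthogonal projection on $S$, and put
$$\Phi(S)=\sup_{u\in S,\ \|u\|\le1}\|u\|_\infty^2=\Big\|\sum_\lambda\varphi_\lambda^2\Big\|_\infty\in[0,\infty].$$
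The two expressions agree by the Cauchy–Schwarz inequality and its equality case.

*Remark 2.1.* Let $u$ be a unit vector of $V=S_m+S_{m'}$. Applying an isometry to any orthonormal basis of $V$, we get one with $\sum_\lambda\varphi_\lambda=\sqrt{\dim V}\,u$. The strong form therefore implies
$$\Phi(V)\dim V\le C_{\bar r}^2\,n.\tag{2}$$
For the regular histogram with $n$ bins, this forces $C_{\bar r}^2\ge n/(2\pi)$. Comte's Remarks 2.3 and 2.4 admit that model with a bounded $C_{\bar r}$, so they rely on the weak form.

### 2.3. The procedure

Let $f_m=\Pi_{S_m}f$ and $\hat f_m=\Pi_{S_m}I_n$. Given a deterministic penalty, the estimator is
$$\tilde f=\hat f_{\hat m},\qquad \hat m\in\operatorname*{arg\,min}_{m\in\mathcal M_n}\big[\|I_n-\hat f_m\|^2+\mathrm{pen}(m)\big].\tag{3}$$
This criterion differs from Comte's only by $\|I_n\|^2$, which does not depend on $m$.

### 2.4. The aim

Theorem 1 of Comte (2001) asserts that there are universal constants $\kappa,C,C'$ such that, under Assumptions 1–5, the condition
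$$\mathrm{pen}(m)\ge\kappa\|f\|_\infty^2(1+C_{\bar r}^2)(1+L_m^2)\frac{D_m}n\quad\text{for all }m\tag{4}$$
implies
$$\mathrm E\|f-\tilde f\|^2\le C\inf_{m}\big[\|f-f_m\|^2+\mathrm{pen}(m)\big]+8\frac{M_2}n+C'\frac{(1+C_{\bar r}^2)\Sigma\|f\|_\infty^2}{n}.\tag{5}$$
This implication is the subject of what follows.

## 3. General theorems

### 3.1. A bound for arbitrary collections

Define
$$a_m=\min\Big\{1,\ \frac1n\max_{m'\in\mathcal M_n}\Phi(S_m+S_{m'})\Big\},\qquad \psi_a(x)=x+\min\{ax^2,\ x\ln n\}.$$

**Theorem 1.** *There are universal constants $\kappa_0$ and $C_0$ with the following property. Let Assumptions 1–3 hold, and let $(x_m)$ be non-negative numbers. If*
$$\mathrm{pen}(m)\ge\kappa_0\|f\|_\infty^2\,\frac{D_m+\psi_{a_m}(x_m)}n\quad\text{for all }m,\tag{6}$$
*then*
$$\mathrm E\|f-\tilde f\|^2\le4\inf_m\big[\|f-f_m\|^2+\mathrm{pen}(m)\big]+8\frac{M_2}n+C_0\frac{\|f\|_\infty^2}n\Big(1+\sum_me^{-x_m}\Big).\tag{7}$$

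### 3.2. Comte's inequality

**Corollary 2.** *There are universal constants $\kappa,C,C'$ such that, under Assumptions 1–3 and 5, condition (4) implies (5) in each of the following cases:*

*(a) Assumption 4 holds in the strong form;*

*(b) $(1+C_{\bar r}^2)L_m\ge\ln n$ for all $m$;*

*(c) there is at most one model of each dimension.*

*Without any of these conditions, (5) holds, even with $C_{\bar r}=0$, as soon as*
$$\mathrm{pen}(m)\ge\kappa\|f\|_\infty^2(1+L_m\ln n)\frac{D_m}n\quad\text{for all }m.\tag{8}$$

*Remark 3.1.* The five collections in Section 2.2 of Comte (2001) are covered, with her weights and her penalty.

- Trigonometric polynomials (T), regular piecewise polynomials (P) and regular wavelets (W) fall under (c).
- General piecewise polynomials (GP) of degree less than $r$, with $L_m=(\ln n)/r$ and $C_{\bar r}=2r^{3/2}$, fall under (b).
- General wavelets (GW), with $L_m=\ln n$, fall under (b).

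Assumption 4 is not used in (b) or (c). In particular, the restriction of (T) to dimensions at most $\sqrt n$ can be dropped.

*Remark 3.2.* For the collection (W′) of her Corollary 4, which has bounded weights and many models per dimension, Corollary 2 applies with the penalty (8). We do not decide whether (4) suffices there. Nor do we treat her extensions to an estimated $\|f\|_\infty$ and to long memory.

### 3.3. The weak form is not sufficient

**Proposition 2.** *Let $n\ge8$ and let the $X_t$ be independent $\mathcal N(0,2\pi)$ variables, so that $f=1$. There is a collection of histogram spaces, all of dimension $\lceil\ln n\rceil$ and all containing $f$, which satisfies Assumptions 3, 4 (weak form) and 5 with $C_{\bar r}=L_m=\Sigma=1$, and for which*
$$\mathrm E\|f-\tilde f\|^2\ge\frac{(\ln(n/2)-4\pi)_+^2}{8\pi n}$$
*whenever the penalty is the same for all the models.*

Take equality in (4). The right-hand side of (5) is then $O((\ln n)/n)$, while the risk is at least of order $(\ln n)^2/n$. Thus (5) fails for large $n$, whatever $\kappa$, $C$ and $C'$. The same example shows that $\ln n$ in (8) cannot be replaced by any $o(\ln n)$.

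*Remark 3.3.* The gap in Comte (2001) lies in the proof of her Proposition 4. The first term $u_0$ of the chain approximating $u$ is said to satisfy $\|u_0\|\le\delta_0$ and $\|u_0\|_\infty\le\bar r_{(m,m')}\delta_0$. The construction gives these bounds for $u-u_0$ only. Repairing the first affects only constants, but $\|u_0\|_\infty$ can be of order $\bar r_{(m,m')}\sqrt{\dim(S_m+S_{m'})}$.

## 4. Proofs

We use two classical inequalities. Below, $|\cdot|$ is the Euclidean norm and $g$ is a standard Gaussian vector of $\mathbb R^n$.

*Gaussian concentration* (Maurey 1991). For every closed set $A\subset\mathbb R^n$ of positive measure,
$$\mathrm E\exp\big(\mathrm{dist}(g,A)^2/4\big)\le1/\mathrm P(g\in A).\tag{9}$$

*Bernstein's derivative inequality* (DeVore and Lorentz 1993, Chapter 4). A trigonometric polynomial $p$ of degree at most $n$ satisfies $\|p'\|_\infty\le n\|p\|_\infty$. Consequently, if $I_n$ attains its maximum at $\omega^*$, then
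$$I_n(\omega)\ge\tfrac12\|I_n\|_\infty\qquad\text{for }|\omega-\omega^*|\le1/(2n).\tag{10}$$

### 4.1. Proof of Theorem 1

The case $f=0$ is trivial, so by homogeneity we assume $\|f\|_\infty=1$. Put $\xi=I_n-\mathrm EI_n$ and $\sigma^2=2\pi/n$.

#### 4.1.1. Decomposition of the contrast

This step is the usual one. Fix $m$, and let $G=\|\Pi_{S_m+S_{\hat m}}\xi\|$ and $\delta=\|f-\mathrm EI_n\|$. By (3),
$$\|I_n-\tilde f\|^2+\mathrm{pen}(\hat m)\le\|I_n-f_m\|^2+\mathrm{pen}(m).$$
Expanding both squares around $f$ gives
$$\|f-\tilde f\|^2\le\|f-f_m\|^2+2\langle I_n-f,\tilde f-f_m\rangle+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$
The middle term is at most $2(G+\delta)\|\tilde f-f_m\|$, hence at most
$$\tfrac13\|\tilde f-f_m\|^2+3(G+\delta)^2\le\tfrac12\|f-\tilde f\|^2+\|f-f_m\|^2+21G^2+\tfrac72\delta^2 .$$
Proposition 1 gives $7\delta^2\le8M_2/n$. Therefore
$$\|f-\tilde f\|^2\le4\|f-f_m\|^2+8\frac{M_2}n+42G^2+2\,\mathrm{pen}(m)-2\,\mathrm{pen}(\hat m).\tag{11}$$

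#### 4.1.2. Elementary bounds on the periodogram

Let $\Gamma$ be the covariance matrix of the sample. For $v\in\mathbb R^n$,
$$v'\Gamma v=\int_{-\pi}^{\pi} f(\omega)\Big|\sum_tv_te^{i\omega t}\Big|^2\mathrm d\omega\le2\pi\|f\|_\infty|v|^2.\tag{12}$$
Let $P$ be the orthogonal projection of $\mathbb R^n$ on the vectors with zero sum. The matrix $B=P\Gamma^{1/2}$ has operator norm at most $\sqrt{2\pi}$, and we may realize the centred sample as $Bg$. Then $I_n=|d_g|^2$, where
$$d_y(\omega)=(2\pi n)^{-1/2}\sum_{t=1}^n(By)_te^{i\omega t}$$
is linear in $y\in\mathbb R^n$.

**Lemma 4.1.** *For all $y\in\mathbb R^n$ and all real $u\in L_2([-\pi,\pi])$:*

*(i) $\|d_y\|\le\sigma|y|$, and $\mathrm EI_n\le1$ everywhere;*

*(ii) $\mathrm E\langle\xi,u\rangle^2\le2\sigma^2\|u\|^2$;*

*(iii) $\mathrm E\exp(\|I_n\|_\infty/8)\le9n$.*

*Proof.* (i) Parseval's identity gives $\|d_y\|^2=|By|^2/n\le\sigma^2|y|^2$. Let $(e_k)$ be the canonical basis of $\mathbb R^n$, and $v_\omega=(e^{i\omega t})_{1\le t\le n}$. Then
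$$\mathrm EI_n(\omega)=\sum_k|d_{e_k}(\omega)|^2=\frac{|B'v_\omega|^2}{2\pi n}\le1 .$$

(ii) We have $\langle I_n,u\rangle=g'Qg$ for the symmetric matrix $Q_{kl}=\mathrm{Re}\int u\,d_{e_k}\overline{d_{e_l}}$. By (i),
$$(Qy)_k=\mathrm{Re}\int u\,d_{e_k}\overline{d_y}\le\sigma\|u\,d_{e_k}\|\,|y| ,$$
so the $k$th row of $Q$ has norm at most $\sigma\|u\,d_{e_k}\|$. Hence
$$\mathrm{var}(g'Qg)=2\sum_{k,l}Q_{kl}^2\le2\sigma^2\int u^2\,\mathrm EI_n\le2\sigma^2\|u\|^2 .$$

(iii) For fixed $\omega$, $I_n(\omega)$ is a quadratic form in $g$ whose eigenvalues satisfy $\mu_j\ge0$ and $\sum_j\mu_j=\mathrm EI_n(\omega)\le1$. Thus
$$\mathrm Ee^{I_n(\omega)/4}=\prod_j(1-\mu_j/2)^{-1/2}\le\sqrt2 .$$
By (10) and periodicity, $\exp(\|I_n\|_\infty/8)\le n\int_{-\pi}^\pi e^{I_n/4}$. The right-hand side has mean at most $2\pi\sqrt2\,n\le9n$. □

Set $b=64\ln n$ and $N=2\pi\|I_n\|_\infty^2\mathbf 1\{\|I_n\|_\infty>b\}$. For $t>b$ we have $t^2\le512e^{t/16}\le512n^{-4}e^{t/8}$. So (iii) gives, with $c_0$ universal,
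$$\mathrm P(\|I_n\|_\infty>b)\le9n^{-7}\le\tfrac14,\qquad \mathrm EN\le c_0/n.\tag{13}$$

#### 4.1.3. A deviation inequality

The next proposition replaces the chaining argument.

**Proposition 3.** *Let $S$ have dimension $D$, and let $\min\{1,\Phi(S)/n\}\le a\le1$. There is a random variable $U\ge0$ with $\mathrm Ee^{U/4}\le4$ such that*
$$\|\Pi_S\xi\|^2\le c_1\frac{D+\psi_a(U)}n+N,$$
*where $c_1$ is universal.*

*Proof.* We may assume that $\Phi(S)\le an$. Otherwise $a=1$, and we replace $S$ by its orthogonal projection on the trigonometric polynomials of degree less than $n$. Since $\xi$ is such a polynomial, $\|\Pi_S\xi\|$ does not decrease. The dimension does not increase, and now $\Phi(S)\le(2n-1)/(2\pi)\le n$. We may also assume that $S\neq\{0\}$.

Let $(\varphi_\lambda)$ be an orthonormal basis of $S$. Lemma 4.1(ii) gives
$$\mathrm E\|\Pi_S\xi\|^2\le2\sigma^2D,\qquad \mathrm E\sum_{\lambda,\mu}\langle\xi,\varphi_\lambda\varphi_\mu\rangle^2\le2\sigma^2\int\Big(\sum_\lambda\varphi_\lambda^2\Big)^2\le4\pi aD .$$
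Write $\xi_y=|d_y|^2-\mathrm EI_n$, so that $\xi=\xi_g$. Let $A$ be the closed set of those $y\in\mathbb R^n$ for which
$$\|\Pi_S\xi_y\|^2\le8\sigma^2D,\qquad\sum_{\lambda,\mu}\langle\xi_y,\varphi_\lambda\varphi_\mu\rangle^2\le64aD,\qquad\|d_y\|_\infty^2\le b.\tag{14}$$
By Markov's inequality and (13), each of the three conditions fails at $y=g$ with probability at most $1/4$. Hence $\mathrm P(g\in A)\ge1/4$, and (9) shows that $U=\mathrm{dist}(g,A)^2$ satisfies $\mathrm Ee^{U/4}\le4$.

If $\|I_n\|_\infty>b$, then $|\xi|\le\|I_n\|_\infty$, because $0\le \mathrm EI_n\le1$. In that case $\|\Pi_S\xi\|^2\le N$.

Suppose now that $\|I_n\|_\infty\le b$. Write $g=y+h$ with $y\in A$ and $|h|^2=U$. Then
$$\|d_h\|^2\le\sigma^2U,\qquad\|d_h\|_\infty\le\|d_g\|_\infty+\|d_y\|_\infty\le2\sqrt b .$$
For a unit vector $u=\sum_\lambda\beta_\lambda\varphi_\lambda$ of $S$, expanding $|d_y+d_h|^2$ gives
$$\langle\xi,u\rangle=\langle\xi_y,u\rangle+2\,\mathrm{Re}\int u\,d_y\overline{d_h}+\int u\,|d_h|^2=:J_1+2J_2+J_3 .$$

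The first condition in (14) gives $J_1^2\le8\sigma^2D$.

The second condition and the Cauchy–Schwarz inequality give
$$\|u\,d_y\|^2=\langle\mathrm EI_n,u^2\rangle+\sum_{\lambda,\mu}\beta_\lambda\beta_\mu\langle\xi_y,\varphi_\lambda\varphi_\mu\rangle\le1+8\sqrt{aD},$$
and the third gives $\|u\,d_y\|^2\le b$. Since $8\sqrt{aD}\,U\le4D+4aU^2$, it follows that
$$J_2^2\le\|u\,d_y\|^2\|d_h\|^2\le\sigma^2\min\{U+4D+4aU^2,\ bU\}.$$

Lastly, $|J_3|$ is bounded both by $\|u\|_\infty\|d_h\|^2$ and by $\|d_h\|_\infty\|d_h\|$. As $\|u\|_\infty^2\le an$,
$$J_3^2\le\sigma^2\min\{2\pi aU^2,\ 4bU\}.$$

Thus each $J_i^2$ is at most $256\,\sigma^2(D+\psi_a(U))$. Taking the supremum over $u$ ends the proof. □

#### 4.1.4. End of the proof of Theorem 1

For each $m'$, apply Proposition 3 to $S_m+S_{m'}$ with $a=a_{m'}$, and call the resulting variable $U_{m'}$. Let $R=\max_{m'}(U_{m'}-4x_{m'})_+$. Then
$$R+R^2\le32(e^{R/4}-1)\le32\sum_{m'}e^{U_{m'}/4-x_{m'}},$$
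so that
$$\mathrm E(R+R^2)\le128\sum_{m'}e^{-x_{m'}}.\tag{15}$$
Since $U_{m'}\le\max\{8x_{m'},2R\}$ and $a_{m'}\le1$, we have
$$\psi_{a_{m'}}(U_{m'})\le64\,\psi_{a_{m'}}(x_{m'})+4(R+R^2).$$
Choose $\kappa_0=21\cdot64\,c_1$ and take $m'=\hat m$. By (6),
$$\begin{aligned}42G^2&\le\frac{42c_1}n\big[D_m+D_{\hat m}+64\,\psi_{a_{\hat m}}(x_{\hat m})+4(R+R^2)\big]+42N\\&\le2\,\mathrm{pen}(m)+2\,\mathrm{pen}(\hat m)+\frac{168c_1}n(R+R^2)+42N .\end{aligned}$$
Insert this in (11), where $\mathrm{pen}(\hat m)$ cancels, and take expectations using (13) and (15). As $m$ was arbitrary, (7) follows. □

### 4.2. Proof of Corollary 2

Take $\kappa=3\kappa_0$ and put $p_m=(1+C_{\bar r}^2)(1+L_m^2)D_m$.

In cases (a) and (b), let $x_m=L_mD_m$, so that $D_m+x_m\le2p_m$. In case (a), inequality (2) gives $a_mD_m\le C_{\bar r}^2$, whence $a_mx_m^2\le p_m$. In case (b), $x_m\ln n\le p_m$. In both cases $D_m+\psi_{a_m}(x_m)\le3p_m$, so (4) implies (6).

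The same choice of $x_m$ always gives $D_m+\psi_{a_m}(x_m)\le3(1+L_m\ln n)D_m$. Hence (8) implies (6) for every collection.

In case (c), let $x_m=\sqrt{D_m}$. Then $D_m+\psi_{a_m}(x_m)\le3D_m\le3p_m$, so (4) again implies (6). Moreover $\sum_me^{-x_m}\le\sum_{k\ge0}e^{-\sqrt k}\le3$.

In every case, (7) holds with last term at most $C_0\|f\|_\infty^2(4+\Sigma)/n$. Now $1\le D_m+\Sigma$ for every $m$, because $D_m=0$ forces $\Sigma\ge1$. Therefore
$$\frac{\|f\|_\infty^2}n\le\frac1\kappa\inf_m\mathrm{pen}(m)+\frac{\Sigma\|f\|_\infty^2}n ,$$
and (5) holds with $C=4+4C_0/\kappa$ and $C'=5C_0$. □

### 4.3. Proof of Proposition 2

Let $D=\lceil\ln n\rceil\ge3$. For $m=0,\dots,n-D$, let $S_m$ be the space of even step functions whose jumps in $(0,\pi)$ lie among the $D-1$ consecutive knots $\pi(m+1)/n,\dots,\pi(m+D-1)/n$.

Each $S_m$ has dimension $D\le n$ and contains $f=1$. Also $\sum_me^{-D}\le ne^{-D}\le1$. The sum $S_m+S_{m'}$ is the histogram space built on the union of the two sets of knots. The normalized indicators of its bins have disjoint supports and are bounded by $\sqrt{n/(2\pi)}$, so they satisfy (1) with $C_{\bar r}=1$. The assumptions therefore hold.

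Since $f\in S_m$, we have $\|I_n-\hat f_m\|^2=\|I_n-f\|^2-\|\hat f_m-f\|^2$. With a constant penalty, the rule (3) thus selects the model with the largest loss:
$$\|\tilde f-f\|=\max_m\|\Pi_{S_m}(I_n-1)\|.$$

For $j=1,\dots,n$, let $K_j=\{\omega:\pi(j-1)/n\le|\omega|\le\pi j/n\}$. Each unit vector $\phi_j=\sqrt{n/(2\pi)}\,\mathbf 1_{K_j}$ belongs to at least one model. Choose $j$ so that $K_j$ contains a maximum point $\omega^*\in[0,\pi]$ of the even function $I_n$. Then $K_j$ contains an interval of $[0,\pi]$ of length $1/(2n)$ with endpoint $\omega^*$, together with its mirror image. By (10), $\int_{K_j}I_n\ge\|I_n\|_\infty/(2n)$. Hence
$$\|\tilde f-f\|\ge\langle I_n-1,\phi_j\rangle\ge\frac{\|I_n\|_\infty-4\pi}{\sqrt{8\pi n}} .$$

Let $q=\lfloor(n-1)/2\rfloor$. By orthogonality of the discrete sines and cosines, the values $I_n(2\pi k/n)$, $1\le k\le q$, are independent exponential variables with mean 1. Their maximum has mean $\sum_{k\le q}1/k\ge\ln(n/2)$. So $\mathrm E\|I_n\|_\infty\ge\ln(n/2)$, and Jensen's inequality concludes the proof. □

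## Appendix

*Proof of Proposition 1.* For a real $n\times n$ matrix $H$, with Frobenius norm $\|H\|_F$, let
$$p_H(\omega)=\frac1{2\pi n}\sum_{s,t}H_{st}e^{i\omega(s-t)} .$$
Parseval's identity and the Cauchy–Schwarz inequality along each diagonal give $\|p_H\|^2\le\|H\|_F^2/(2\pi n)$.

With $\Gamma$ and $P$ as in Section 4.1.2, we have $\mathrm EI_n=p_{P\Gamma P}$ and
$$\Gamma-P\Gamma P=(\mathrm{Id}-P)\Gamma+P\Gamma(\mathrm{Id}-P).$$
Both terms on the right have rank at most one. By (12), both have operator norm at most $2\pi\|f\|_\infty\le M$. So $\|\Gamma-P\Gamma P\|_F\le2M$, and $\|p_\Gamma-\mathrm EI_n\|\le2M/\sqrt{2\pi n}$.

Parseval's identity also gives
$$\|f-p_\Gamma\|^2=\frac1{2\pi}\sum_k\min\{1,|k|/n\}^2\gamma_k^2\le\frac{M_1}{2\pi n}.$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|f-\mathrm EI_n\|^2\le\frac{(\sqrt{M_1}+2M)^2}{2\pi n}\le\Big(1+\frac4{39}\Big)\frac{M_1+39M^2}{2\pi n}.\qquad\square$$
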